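# Oracle Complexity of Gap Function Minimization on Convex Classes of Quasi-Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a convex class of quasi-variational inequality problems in $n$ variables, with $m$ moving constraints, normalized Lipschitz data and Slater margin $\sigma$. No monotonicity is assumed. Suppose that no perturbation of size $\gamma$ of a member of the class has more than $D$ solutions. We show that the gap function can then be minimized globally, to accuracy $\varepsilon$, with $O(Dn^2\log((m+2)/(\sigma\gamma\varepsilon)))$ evaluations of the data. This follows from a more general bound in terms of a Vapnik–Chervonenkis type dimension of the approximate solution sets. For deterministic methods, $n\ge49$ and sufficiently small $\gamma=\varepsilon$, the order $Dn^2\log(1/\varepsilon)$ is optimal, already for variational inequalities. The method is assumed to know the class, and only evaluations are counted.

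**Keywords.** Quasi-variational inequality problem, gap function, global optimization, oracle complexity.

**2020 Mathematics Subject Classification.** 90C33, 90C60, 65K15

## 1 Introduction

Let $K\subset\Re^n$ be a nonempty compact convex set, let $F:K\to\Re^n$ and $g_i:K\times\Re^n\to\Re$, $i=1,\dots,m$, and put
$$S(x)=\{y\in K\mid g_i(x,y)\le0,\ i=1,\dots,m\}.$$
The *quasi-variational inequality problem* (QVIP) asks for a point $x\in S(x)$ with
$$\langle F(x),y-x\rangle\ge0\qquad\forall y\in S(x).\tag{1}$$
We identify the problem with its data $p=(F,g)$. Our standing assumptions, in which $\sigma\in(0,1]$ is fixed, are as follows.

**(A1)** $K$ has diameter at most $1$, and each $g_i(x,\cdot)$ is convex and differentiable. As functions of $x\in K$, each of $F(x)$, $g_i(x,x)$ and $\nabla_yg_i(x,x)$ is bounded by $1$ and has Lipschitz constant at most $1$.

**(A2)** For every $x\in K$, there is $x^0\in K$ with $g_i(x,x^0)\le-\sigma$ for all $i$.

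Lipschitz data can always be rescaled to meet the bounds in (A1), and (A2) is Slater's condition with a margin. The feasible set is $X=\{x\in K\mid x\in S(x)\}$. When $m=0$ we take $\sigma=1$, and (1) becomes a variational inequality problem (VIP). Generalized Nash games are a major source of problems with $m>0$ [11].

A VIP with positive definite Jacobian can be solved by descent, because all stationary points of its regularized gap function are solutions [9]. Building on [19], Fukushima [10] introduced gap functions for the QVIP in which the constraints are linearized. He pointed out that these nonconvex functions have to be minimized globally, and asked for a simple condition under which stationarity would suffice. Bigi and Passacantando [6] obtained such conditions by imposing monotonicity on the constraints as well. Other convergence results rest on contraction [17] or on nonsingularity conditions for the KKT system [8]. Descent has an inherent limitation here. If a continuously differentiable gap function on a compact convex set has two isolated zeros, then the mountain pass theorem produces a stationary point that is not a solution.

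In general, the QVIP is PPAD-hard [5, 15], and even the VIP requires exponentially many evaluations [14]. Bounds polynomial in $n$ and $\log(1/\varepsilon)$ are known for convex minimization [16], for VIPs with a Minty solution [3], and for contractions in the $\ell_\infty$ norm [7] and the $\ell_p$ norms [12]. In each of these cases, a prescribed inequality turns every evaluation into a cut that retains a solution.

In this paper, we show that global minimization of the gap function needs neither such an inequality nor the absence of spurious stationary points. By a *convex class* we mean a nonempty set $\mathcal P$ of problems, with common $K$, $m$ and $\sigma$, that satisfy (A1) and (A2) and whose data are closed under convex combinations. Monotonicity, bounds on partial derivatives and sign patterns are all conditions that convex combinations preserve. A method knows $\mathcal P$ but not the problem $p\in\mathcal P$. An *evaluation* at $x\in K$ returns $F(x)$, $g_i(x,x)$ and $\nabla_yg_i(x,x)$, which are the quantities needed to compute the gap function of [10]. Computation between evaluations is not counted. Our results are the following.

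- Every convex class can be solved approximately with a number of evaluations of order $dn^2$, up to a logarithmic factor. Here $d$ is the largest number of points that members of the class can turn into approximate solutions and clear non-solutions in every possible pattern (Theorem 1).
- In particular, if no problem close to the class has more than $D$ solutions, then $d$ may be replaced by $D$ (Theorem 2).
- Suppose that $K$ is a polytope, the constraints are linear in $y$ with variable right-hand sides, and the KKT matrices are nonsingular over a compact convex set of Jacobians. If $k$ of the possibly exponentially many active sets are negatively oriented, then one may take $D=2k+1$ (Theorem 3).
- For deterministic methods, $n\ge49$ and small $\varepsilon$, the order $Dn^2\log(1/\varepsilon)$ cannot be improved (Theorem 4).

Thus a convex class can be exponentially hard only if it contains problems with exponentially many separated approximate solutions.

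The closest earlier work is that of Haslebacher, Lill, Schnider and Weber [12]. Following [7], they use Brouwer's theorem to find a point whose evaluation discards a $1/(n+1)$ fraction of the possible locations of the unique fixed point. We also choose evaluation points by Brouwer's theorem, but what we discard are shattered sets instead of locations. Counting shattered sets with witnesses comes from learning theory [1], where such counts have also served as a potential [2]; see [13] for a related halving argument. Our main observation is that duality for the linearized gap function, together with convexity of the class, forces this count to decrease.

## 2 Gap Functions

Write $h_i(x,y)=g_i(x,x)+\langle\nabla_yg_i(x,x),y-x\rangle$ and
$$\Gamma(x)=\{y\in K\mid h_i(x,y)\le0,\ i=1,\dots,m\}.$$
We use the gap function of [10] with the identity as regularizing matrix,
$$f_p(x)=\max\left\{\langle F(x),x-y\rangle-\tfrac12\|y-x\|^2\ \middle|\ y\in\Gamma(x)\right\},\tag{2}$$
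and denote the unique maximizer by $y(x)$. Since the method does not know the constraints, we measure gap and infeasibility together by
$$r_p(x)=\max\{f_p(x),\,g_1(x,x),\dots,g_m(x,x)\},\qquad x\in K.$$

Let $\Lambda=\{\lambda\in\Re^m\mid\lambda\ge0,\ \|\lambda\|_1\le2/\sigma\}$, equipped with the $\ell_1$ norm, and let
$$L_p(x,y,\lambda)=\langle F(x),x-y\rangle-\tfrac12\|y-x\|^2-\sum_{i=1}^m\lambda_ih_i(x,y).$$
For $\lambda\in\Lambda$, $y\in K$ and $i\in\{1,\dots,m\}$, define
$$U_p(x,\lambda)=\max\Big\{\max_{y\in K}L_p(x,y,\lambda),\,g_1(x,x),\dots,g_m(x,x)\Big\},$$
$$W_p(x,y)=\min_{\lambda\in\Lambda}L_p(x,y,\lambda),\qquad W_p(x,i)=g_i(x,x).$$
The second argument of $W_p$, denoted by $\eta$, ranges over the disjoint union of $K$ and $\{1,\dots,m\}$. All these quantities are determined by one evaluation at $x$. We put $M=9/\sigma$.

**Proposition 1** *Let $p$ belong to a convex class.*

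(a) *We have $r_p(x)\ge0$, with equality if and only if $x$ solves* (1).

(b) *We have $r_p(x)=\min_\lambda U_p(x,\lambda)=\max_\eta W_p(x,\eta)$. As functions of $p$, $U_p(x,\lambda)$ is convex and $W_p(x,\eta)$ is concave.*

(c) *The functions $L_p$, $U_p$, $W_p$ and $r_p$ have Lipschitz constant $M$ in each of the arguments $x\in K$, $y\in K$ and $\lambda\in\Lambda$ on which they depend.*

(d) *The point $y(x)$ is the unique maximizer of $W_p(x,\cdot)$ on $K$. If $r_p(x)\le\delta$, then $\|y(x)-x\|\le\sqrt{6\delta/\sigma}$.*

**Proof.** Part (a) is essentially [10, Theorem 2]. If $x\notin X$, then $r_p(x)>0$. If $x\in X$, then $f_p(x)\ge0$, with equality exactly when $y(x)=x$. By (A2) and $h_i\le g_i$, this happens exactly when some $\lambda\ge0$ satisfies
$$-F(x)-\sum_i\lambda_i\nabla_yg_i(x,x)\in N_K(x),\qquad\lambda_ig_i(x,x)=0\quad\forall i,\tag{3}$$
where $N_K$ is the normal cone. These are also the optimality conditions for $x$ to minimize $\langle F(x),\cdot\rangle$ over $S(x)$.

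For (b), Lagrangian duality gives $\max_yL_p(x,y,\lambda)\ge f_p(x)$ for all $\lambda\ge0$, with equality for some $\lambda$. Every $\lambda\ge0$ giving equality satisfies
$$\tfrac12\ge f_p(x)\ge L_p(x,x^0,\lambda)\ge-\tfrac32+\sigma\|\lambda\|_1,\tag{4}$$
and so lies in $\Lambda$. It follows that $W_p(x,y)\le f_p(x)$ on $K$, with equality at $y(x)$. This proves both formulas. The convexity statements hold because $L_p$ and $g_i(x,x)$ are affine in $p$.

By (A1), the Lipschitz constants of $L_p$ in $x$, $y$ and $\lambda$ are at most $3+6/\sigma$, $2+2/\sigma$ and $2$. This gives (c).

Finally, $W_p(x,\cdot)$ is strongly concave with modulus $1$, so its maximizer is unique. If $r_p(x)\le\delta$, then
$$\tfrac12\|y(x)-x\|^2\le f_p(x)-W_p(x,x)\le\delta+2\delta/\sigma\le3\delta/\sigma.\qquad\square$$

Although $r_p(x)$ need not be convex in $x$ or in $p$, part (b) shows that both a small value and a large value have certificates that survive convex combinations of the data.

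We also need an existence result for problems that are patched together from members of the class.

**Proposition 2** *Let $p_j$ be finitely many members of a convex class, let $\omega_j$ be a continuous partition of unity on $K$, and put $p(x)=\sum_j\omega_j(x)p_j$. Then there are $\bar x\in K$ and $\bar\lambda\in\Lambda$ such that $\bar\lambda$ has at most $n$ nonzero components and $U_{p(\bar x)}(\bar x,\bar\lambda)=0$.*

**Proof.** Each $p(x)$ belongs to the class. The function $W_{p(x)}(x,y)$ is continuous on $K\times K$ and strictly concave in $y$. Its maximizer is therefore a continuous function of $x$, which has a fixed point $\bar x$ by Brouwer's theorem. By Proposition 1(d), we have $y(\bar x)=\bar x$ for the problem $p(\bar x)$. Thus $\bar x$ is feasible for that problem and satisfies (3).

By Carathéodory's theorem for cones, the multiplier $\bar\lambda$ in (3) can be chosen with at most $n$ nonzero components. Condition (3) gives $\max_yL_{p(\bar x)}(\bar x,y,\bar\lambda)=0$, and (4) gives $\bar\lambda\in\Lambda$. $\square$

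## 3 Global Minimization

Let $0<\delta<\varepsilon\le1$. We say that $\mathcal P$ *shatters* the points $x_1,\dots,x_d\in K$ if, for every $I\subseteq\{1,\dots,d\}$, there is $p\in\mathcal P$ with
$$r_p(x_j)\le\delta\quad(j\in I),\qquad r_p(x_j)\ge\varepsilon\quad(j\notin I).$$
Let $d(\delta,\varepsilon)$ be the largest number of shattered points. It is finite, since Proposition 1(c) implies that shattered points satisfy
$$\|x_i-x_j\|\ge(\varepsilon-\delta)/M\qquad(i\ne j).\tag{5}$$
All constants implied by the $O$-notation are absolute.

**Theorem 1** *For every convex class $\mathcal P$ and all $0<\delta<\varepsilon\le1$, there is a deterministic method that finds, for each $p\in\mathcal P$, a point $x\in K$ with $r_p(x)<2\varepsilon$ after at most*
$$1+O\Big(d(\delta,\varepsilon)\,n^2\log\frac{m+2}{\sigma\delta}\Big)$$
*evaluations.*

To prepare for the proof, put $\zeta=\delta/(4M)$. Choose a $\zeta$-net $Z\subseteq K$ with at most $(3/\zeta)^n$ points. Choose also $\Lambda'\subseteq\Lambda$ such that every $\lambda\in\Lambda$ with at most $n$ nonzero components is within $\zeta$ of $\Lambda'$. The usual volume estimate, applied to each support, allows $|\Lambda'|\le(m+1)^n(5/(\sigma\zeta))^n$.

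A *test* is a triple $\tau=(z,\lambda,\eta)$ with $z\in Z$, $\lambda\in\Lambda'$ and $\eta\in Z\cup\{1,\dots,m\}$. The set $\mathcal T$ of tests satisfies
$$\log(|\mathcal T|+1)=O\Big(n\log\frac{m+2}{\sigma\delta}\Big).\tag{6}$$
A problem $p$ is *low* at $\tau$ if $U_p(z,\lambda)\le\delta$, and *high* at $\tau$ if $W_p(z,\eta)\ge\varepsilon$. By Proposition 1(b), the low problems form a convex set on which $r_p(z)\le\delta$, and the high problems form a convex set on which $r_p(z)\ge\varepsilon$.

For $\mathcal C\subseteq\mathcal P$, let $\Delta(\mathcal C)$ be the family of all sets $B\subseteq\mathcal T$ such that every assignment of "low" and "high" to the tests in $B$ is realized by a member of $\mathcal C$. This family contains the empty set whenever $\mathcal C\ne\emptyset$. The first components of the tests in such a set $B$ are distinct points shattered by $\mathcal P$. Hence
$$|\Delta(\mathcal P)|\le(|\mathcal T|+1)^{d(\delta,\varepsilon)}.\tag{7}$$
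Finally, let $\mathcal C[x,p]$ consist of those members of $\mathcal C$ whose evaluation at $x$ agrees with that of $p$. It is convex whenever $\mathcal C$ is.

**Lemma 1** *Let $\mathcal C\subseteq\mathcal P$ be nonempty and convex. Then there is $x\in K$ such that every $p\in\mathcal C$ with $r_p(x)\ge2\varepsilon$ satisfies*
$$|\Delta(\mathcal C[x,p])|\le\Big(1-\frac1{2n+2}\Big)|\Delta(\mathcal C)|.\tag{8}$$

**Proof.** Take a locally finite triangulation of $\Re^n$ by simplices of diameter at most $\zeta/2$. Let $\omega_j$ be those of its barycentric coordinate functions that do not vanish identically on $K$, and choose $x_j\in K$ with $\omega_j(x_j)>0$. Suppose that the lemma is false. Then for each $j$ there is $p_j\in\mathcal C$ such that $r_{p_j}(x_j)\ge2\varepsilon$ and $\mathcal C_j=\mathcal C[x_j,p_j]$ violates (8).

Let $\bar x$ and $\bar\lambda$ be given by Proposition 2, and put $I=\{j\mid\omega_j(\bar x)>0\}$. Then $|I|\le n+1$, and $\|x_j-\bar x\|\le\zeta$ for $j\in I$. Each $\Delta(\mathcal C_j)$ is contained in $\Delta(\mathcal C)$ and omits less than a $1/(2n+2)$ fraction of it. Therefore
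$$\Delta^*=\bigcap_{j\in I}\Delta(\mathcal C_j)\quad\text{satisfies}\quad|\Delta^*|>\tfrac12|\Delta(\mathcal C)|.\tag{9}$$

Fix $k\in I$ and choose $\bar\eta$ with $W_{p_k}(x_k,\bar\eta)\ge2\varepsilon$. Let $\tau=(z,\lambda,\eta)$ be a test whose components are within $\zeta$ of $\bar x$, $\bar\lambda$ and $\bar\eta$, where $\eta=\bar\eta$ if $\bar\eta$ is an index. This test has two properties.

(i) *Every $q\in\mathcal C_k$ is high at $\tau$.* Indeed, $q$ and $p_k$ have the same evaluation at $x_k$, so
$$W_q(z,\eta)\ge W_q(x_k,\bar\eta)-3M\zeta\ge2\varepsilon-\delta>\varepsilon.$$

(ii) *If $q_j\in\mathcal C_j$ for $j\in I$, then $q=\sum_{j\in I}\omega_j(\bar x)q_j$ is low at $\tau$.* Since $q_j$ and $p_j$ have the same evaluation at $x_j$, their Lagrangians at $\bar x$ differ by at most $2M\zeta$ on $K\times\Lambda$. The same bound holds for their constraint values at $\bar x$. Averaging over $j$ gives
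$$U_q(\bar x,\bar\lambda)\le U_{p(\bar x)}(\bar x,\bar\lambda)+2M\zeta=2M\zeta,$$
and hence $U_q(z,\lambda)\le4M\zeta=\delta$.

Now let $B\in\Delta^*$. By (i), no member of $\mathcal C_k$ is low at $\tau$, so $\tau\notin B$. Given an assignment on $B$, choose $q_j\in\mathcal C_j$ realizing it for each $j\in I$. Then $q_k$ realizes the assignment and is high at $\tau$. The combination $q$ in (ii) belongs to $\mathcal C$, realizes the same assignment by convexity, and is low at $\tau$. Thus $B\cup\{\tau\}\in\Delta(\mathcal C)$.

The sets $B$ and $B\cup\{\tau\}$, for $B\in\Delta^*$, are all distinct. It follows that $|\Delta(\mathcal C)|\ge2|\Delta^*|$, contrary to (9). $\square$

**Proof of Theorem 1.** Start with $\mathcal C=\mathcal P$, and evaluate the unknown problem $p$ at the point $x$ given by Lemma 1. Stop if $r_p(x)<2\varepsilon$. Otherwise, replace $\mathcal C$ by $\mathcal C[x,p]$ and repeat. The set $\mathcal C$ always contains $p$. After $t$ unsuccessful evaluations, we therefore have
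$$1\le|\Delta(\mathcal C)|\le e^{-t/(2n+2)}|\Delta(\mathcal P)|.$$
The assertion follows from (6) and (7). $\square$

Two ways of estimating $d(\delta,\varepsilon)$ are immediate.

**Corollary 1** *We have $d(\delta,\varepsilon)\le D$ in each of the following cases.*

(a) *For every $p\in\mathcal P$, the set $\{r_p\le\delta\}$ is covered by $D$ sets of diameter less than $(\varepsilon-\delta)/M$.*

(b) *There is a family of sets of Vapnik–Chervonenkis dimension at most $D$ which contains, for every $p\in\mathcal P$, a set $A_p$ with $\{r_p\le\delta\}\subseteq A_p\cap K\subseteq\{r_p<\varepsilon\}$.*

**Proof.** Shattered points all lie in one set $\{r_p\le\delta\}$, so (a) follows from (5). In case (b), points shattered by $\mathcal P$ are also shattered by the given family. $\square$

Case (b) allows continua of solutions. For example, the standard estimate for Boolean combinations of half-spaces gives $D=O(nkl\log(2kl))$ for unions of $k$ polyhedra, each defined by $l$ inequalities.

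We next give a condition that involves only exact solutions. A *$\gamma$-perturbation* of $p$ is a problem with data
$$F(x)+\pi(x),\qquad g_i(x,y)+\beta_i(x),$$
where $\pi$ and each $\beta_i$ are smooth on $\Re^n$, are bounded by $\gamma$, and have Lipschitz constant at most $\gamma$.

**Theorem 2** *Let $\mathcal P$ be a convex class, let $D\ge1$, and let $\gamma,\varepsilon\in(0,1]$. Suppose that no $\gamma$-perturbation of a member of $\mathcal P$ has more than $D$ solutions. Then a deterministic method finds, for each $p\in\mathcal P$, a point $x$ with $r_p(x)\le\varepsilon$ after*
$$O\Big(Dn^2\log\frac{m+2}{\sigma\gamma\varepsilon}\Big)$$
*evaluations.*

**Proof.** Put $\rho=\varepsilon/(4M)$, $s=\sigma\gamma\rho/32$ and $\delta=\sigma s^2/6$, so that $\delta\le\varepsilon/4$. By Theorem 1, it suffices to show that $d(\delta,\varepsilon/2)\le D$. If not, then by (5) there are $p\in\mathcal P$ and $D+1$ points, at mutual distance at least $\rho$, at which $r_p\le\delta$.

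Let $x$ be one of these points, let $y=y(x)$, and let $\lambda\in\Lambda$ be an optimal multiplier for (2). We have $\|y-x\|\le s$ by Proposition 1(d), and
$$-F(x)-(y-x)-\sum_i\lambda_i\nabla_yg_i(x,x)\in N_K(y),\qquad h_i(x,y)\le0,\qquad\lambda_ih_i(x,y)=0.$$
Prescribe the values
$$\pi(y)=F(x)-F(y)+y-x+\sum_i\lambda_i\big(\nabla_yg_i(x,x)-\nabla_yg_i(y,y)\big),$$
$$\beta_i(y)=h_i(x,y)-g_i(y,y).$$
Each has norm at most $4s/\sigma$. With these values, $y$ is feasible for the perturbed problem and satisfies its conditions (3). It is therefore a solution.

The $D+1$ points $y$ obtained in this way are at least $\rho/2$ apart. Interpolate the prescribed values by smooth bump functions that are supported in disjoint open balls of radius $\rho/4$ and have Lipschitz constant at most $8/\rho$. Since $(8/\rho)(4s/\sigma)=\gamma$, this gives a $\gamma$-perturbation with $D+1$ solutions, a contradiction. $\square$

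Theorem 2 turns any stable bound on the number of solutions into a complexity bound. We illustrate this with an index count of the kind used for complementarity problems in [18].

Let $K=\{y\mid\langle a_i,y\rangle\le c_i,\ i=m+1,\dots,m'\}$ be a polytope with nonempty interior, and let
$$g_i(x,y)=\langle a_i,y\rangle-c_i(x),\qquad i=1,\dots,m.\tag{10}$$
The vectors $a_i$ are fixed. The mappings $F$ and $c=(c_1,\dots,c_{m'})$ are continuously differentiable on $\Re^n$, the last $m'-m$ components of $c$ being constant. Call $I\subseteq\{1,\dots,m'\}$ *independent* if the matrix $A_I$ with rows $a_i$, $i\in I$, has full row rank; this includes $I=\emptyset$. For matrices $P$ and $Q$ of the sizes of the Jacobians $F'$ and $c'$, put
$$\Omega_I(P,Q)=\begin{pmatrix}P&A_I^T\\Q_I-A_I&0\end{pmatrix}.$$

**Theorem 3** *Let $\mathcal P$ be a convex class of the form* (10) *whose Jacobians $(F'(x),c'(x))$, $x\in K$, lie in a compact convex set $\mathcal J$. Suppose that, for every independent $I$, the least singular value of $\Omega_I$ on $\mathcal J$ is at least $\mu_0\in(0,1]$. Let $k$ be the number of independent sets $I$ with $\det\Omega_I<0$ on $\mathcal J$. Then every $p\in\mathcal P$ has at most $2k+1$ solutions, and for $\varepsilon\in(0,1]$ a point with $r_p(x)\le\varepsilon$ can be found after*
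$$O\Big((k+1)n^2\log\frac{n(m+2)}{\sigma\mu_0\varepsilon}\Big)$$
*evaluations.*

**Proof.** Put $\gamma=\sigma\mu_0/(2\sqrt{n+1})$. A $\gamma$-perturbation satisfies Slater's condition and changes each $\Omega_I$ by at most $\mu_0/2$ in norm. Its Jacobians thus lie in a compact convex set on which all the determinants keep their signs. By Theorem 2, it suffices to show that a problem with these two properties has at most $2k+1$ solutions.

Regard all $m'$ inequalities as constraints defining $S(x)$. Slater's condition holds for all of them, since $K$ has interior points. Both properties persist on the closure of a small convex open neighborhood $\mathcal U$ of $K$, and under $C^1$-small changes of all components of $c$. For such changes, we still have $S(x)\subset\mathcal U$.

Every solution has a multiplier whose support $I$ is independent, and so gives a zero of
$$\Psi_I(x,\lambda)=\big(F(x)+A_I^T\lambda,\ c_I(x)-A_Ix\big).$$
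This mapping is injective on $\mathcal U\times\Re^{|I|}$, because its Jacobian averaged along any segment is a nonsingular matrix $\Omega_I$. Call the solution *regular* if no constraint outside $I$ is active.

Take any finite set of solutions. We can make each of them regular by slightly increasing, near that solution only, the functions $c_j$ with $j\notin I$. By the implicit function theorem, they then persist under small constant shifts of $c$. For almost every shift, all solutions are regular. Indeed, once the shift of $c_I$ is fixed, $\Psi_I$ has at most one zero, and at most one shift of $c_j$ makes a given constraint $j\notin I$ active there. We may therefore assume that all solutions are regular. Different solutions then have different active sets.

The solutions are the zeros of $R(x)=x-\Pi_{S(x)}(x-F(x))$, where $\Pi$ denotes projection. This mapping is continuous by Slater's condition. Its degree on $\mathcal U$ is $1$, since the projection takes values in $\mathcal U$. Near a regular solution,
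$$R(x)=\Pi_{\ker A_I}F(x)+A_I^T(A_IA_I^T)^{-1}(A_Ix-c_I(x)),$$
and block elimination gives $\det R'=\det\Omega_I/\det(A_IA_I^T)$. At most $k$ solutions thus have index $-1$. Since the indices sum to $1$, at most $k+1$ have index $+1$. $\square$

As an example, let $n$ be even and suppose that player $i$ minimizes $\frac12(x_i-2)^2$ over $x_i\in[0,1]$, subject to $x_i+2x_{i+1}\le5/2$, with indices taken modulo $n$. Of the $4^n$ independent sets, the one consisting of all the coupling constraints has determinant $1-2^n$, and the others have determinant $1$. Hence $k=1$. The bound of three solutions is attained by the constant vector with entries $5/6$ and the two vectors alternating between $1$ and $1/2$. After rescaling, Theorem 3 applies to every convex class of nonlinear problems (10) with the same $K$ and $a_i$ whose Jacobians are sufficiently close to those of this game.

## 4 A Matching Lower Bound

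The next theorem shows that Theorem 2 is optimal, up to an absolute constant, when $m=0$ and $\gamma=\varepsilon$.

**Theorem 4** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge49$ and $D\ge1$, and let $\varepsilon>0$ be sufficiently small in terms of $n$ and $D$. Then there is a convex class of VIPs on a polytope in $\Re^n$ such that*

(a) *no $\varepsilon$-perturbation of a member has more than $D$ solutions, and*

(b) *every deterministic method that finds a point with $r_p(x)\le\varepsilon$ for each member $p$ makes at least $c_0Dn^2\log(1/\varepsilon)$ evaluations on some member.*

We first construct a monotone problem that takes order $n^2$ evaluations to reveal order $n$ bits. We nest $\log(1/\varepsilon)$ such problems without losing uniqueness, and then place order $D$ of the resulting searches in series. The first step uses a resisting oracle as in [16]. The last uses a hidden path as in [14], and erases intermediate results by running a search backwards, as in reversible computation [4].

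Put $\nu=\lfloor(n-1)/4\rfloor\ge12$, $V=\{-1,1\}^\nu$ and $T=\lfloor\nu^2/20\rfloor$. Choose distinct real numbers $\alpha_v$, $v\in V$. Let $Y\subset\Re^{2\nu}$ be the convex hull of the points $y^v=(\alpha_v,\alpha_v^2,\dots,\alpha_v^{2\nu})$.

**Lemma 2** *There are $\kappa\in(0,1/2)$ and a finite family $\mathcal H$ of monotone Lipschitz mappings $Y\to\Re^{2\nu}$, each carrying a label in $V$, with the following properties.*

(a) *Let $\bar H$ be a combination of members of $\mathcal H$ with nonnegative weights of sum at most $1$. If the members labeled $v$ have total weight greater than $1-\kappa$, then $y^v$ solves the VIP on $Y$ with mapping $y\mapsto y+\bar H(y)$.*

(b) *Suppose that, in each of $T$ rounds, an opponent names a point of $Y$ and a label. One can answer each round with a vector so that, in the end, two members of $\mathcal H$ take all the answered values at the named points, and their labels are distinct and have never been named.*

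**Proof.** Let $V'\subseteq V$ and $y\in Y$. We claim that some affine function is positive at $y$ and negative at $y^v$ for all but at most $|V'|/(\nu-1)+\nu$ of the labels $v\in V'$.

The point $y$ is the moment vector of a probability measure on the numbers $\alpha_v$. Gaussian quadrature gives nodes $b_1<\dots<b_\nu$ that integrate polynomials of degree at most $2\nu-1$ exactly. If the measure has fewer than $\nu$ atoms, we add nodes of weight zero. Some interval $(b_i,b_{i+1})$ contains at most $|V'|/(\nu-1)$ of the numbers $\alpha_v$, $v\in V'$. The polynomial
$$-(\alpha-b_i)(\alpha-b_{i+1})\prod_{l\ne i,i+1}(\alpha-b_l)^2$$
has integral zero, and is negative outside this interval except at the nodes. It defines an affine function on $\Re^{2\nu}$ that vanishes at $y$. Adding a small positive constant proves the claim.

By compactness of $Y$, a finite list of affine functions suffices for all $V'$ and $y$. After scaling, "positive" and "negative" may be replaced by "at least $2$" and "at most $-2$". For each $v$, the polynomial $(\alpha-\alpha_v)^2$ defines a further affine function $\ell^v$, which vanishes at $y^v$ and is positive at every other $y^{v'}$. Choose $\varrho>0$ so that each of these finitely many functions changes by at most $1$ over a distance $\varrho$. Choose $\vartheta\in(0,1)$ so that their absolute values are less than $1/\vartheta$ within distance $\varrho$ of $Y$.

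Take any $v$ and any sequence $\ell_1,\dots,\ell_T$ from the list with $\ell_i(y^v)\le-2$ for all $i$. Put $\ell_{T+1}=\ell^v$ and
$$\phi=\max_{1\le i\le T+1}\vartheta^i\ell_i.$$
Let $H$ be $b$ times the gradient of the convolution of $\phi$ with a fixed mollifier of radius $\varrho$, where $b>0$ is chosen below, and give $H$ the label $v$. These mappings form $\mathcal H$. They are smooth and monotone.

Within distance $\varrho$ of $y^v$, the last term attains the maximum, so $H(y^v)=b\vartheta^{T+1}\nabla\ell^v$. For large $b$, we therefore have
$$\langle y^v+H(y^v),\,y^{v'}-y^v\rangle>0\qquad(v'\ne v).$$
Since $\mathcal H$ is finite, (a) holds for sufficiently small $\kappa$.

For (b), start with $V'=V$. When the point $y_i$ is named in round $i$, choose $\ell_i$ from the list for $V'$ and $y_i$. Remove from $V'$ the named label and all $v$ with $\ell_i(y^v)>-2$. Within distance $\varrho$ of $y_i$, the term $\vartheta^i\ell_i$ exceeds every possible later term. Hence $\ell_1,\dots,\ell_i$ determine $H(y_i)$, and we answer with this vector.

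As long as $|V'|\ge\nu^2$, a round removes at most a $3/\nu$ fraction of $V'$. Since
$$2^\nu(1-3/\nu)^T\ge2^\nu e^{-\nu/5}\ge\nu^2$$
for $\nu\ge12$, at least $\nu^2$ labels survive. Any two of them give (b). $\square$

In what follows, $N$ is an integer that is large in terms of $n$ and $D$, and $C$ denotes various constants depending only on $n$.

**Nested cubes.** Put $\rho_j=4^{-j}$. To each word $u$ over $V$ of length at most $N$, assign a center $c_u\in[-1,1]^\nu$ by $c_\emptyset=0$ and $c_{uv}=c_u+\rho_{|u|}v/2$. For $|u|=j$, define
$$\chi_u(z)=\min\big\{1,\max\{0,\,3-2\|z-c_u\|_\infty/\rho_j\}\big\},\qquad z\in[-1,1]^\nu.$$
Then $\chi_u=1$ within $\ell_\infty$ distance $\rho_j$ of $c_u$. In particular, $\chi_\emptyset\equiv1$, and $\chi_u=1$ wherever $\chi_{uv}>0$.

For different words of length $j$, the sets $\{\chi_u>0\}$ are at least $\rho_j$ apart. Hence there is a mapping $G_j$ of the cube into itself, with Lipschitz constant at most $C4^j$, that equals $c_u$ on $\{\chi_u>0\}$ for every such word. Note that $G_0=0$. Fix a Lipschitz mapping $\psi:Y\to[-1,1]^\nu$ with $\psi(y^v)=v$, and put
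$$A_j(z,y)=G_j(z)+\rho_j\psi(y)/2.$$

**One search.** A *code* is a sequence $(H_0,\dots,H_{N-1})$ of members of $\mathcal H$. Let $u_j$ be the word formed by its first $j$ labels, and call $u_N$ its *leaf*. Abbreviate $\chi_j=\chi_{u_j}(z)$ and $H_j=H_j(y)$. The code defines functions $\iota$, $B$ and $A$ of $(s,z,y)$, for $s\in[0,5N]$, by linear interpolation in $s$ between the following values, where $j=0,\dots,N-1$.

| $s$ | $5j$ | $5j+1$ | $5j+2$ | $5j+3$ | $5j+4$ | $5j+5$ |
|---|---|---|---|---|---|---|
| $\iota$ | $\chi_j$ | $\chi_j$ | $\chi_j$ | $\chi_{j+1}$ | $\chi_{j+1}$ | $\chi_{j+1}$ |
| $B$ | $0$ | $\chi_jH_j$ | $\chi_jH_j$ | $\chi_jH_j$ | $\chi_jH_j$ | $0$ |
| $A$ | $G_j$ | $G_j$ | $A_j$ | $A_j$ | $G_{j+1}$ | $G_{j+1}$ |

The function $\iota$ is nonincreasing in $s$, and $A$ does not depend on the code.

**Searches in series.** Let $E=\lfloor D/2\rfloor+1$, and let $\xi$ be a list of $E$ codes. The variable is
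$$x=(t,z^0,z^1,y)\in K=[0,\bar t\,]\times[-1,1]^\nu\times[-1,1]^\nu\times Y,$$
and code $i$ uses the *register* $z^{i\bmod2}$.

The interval $[0,\bar t\,]$ consists of $\max\{1,2E-2\}\le D$ closed segments of length $5N$. Each segment has an *active* code, and each except the first has a *key* code. The pairs (active, key) are, in order,
$$(1,-),\ (2,1),\ (1,2),\ (3,2),\ (2,3),\ \dots,\ (E,E-1).$$
On the first segment and on the segments $(i,i-1)$, a local parameter $s$ increases with $t$ from $0$ to $5N$. On the segments $(i-1,i)$, it decreases from $5N$ to $0$.

On a given segment, let $z$ be the register of the active code and $z'$ the other register. Let $e=\chi_w(z')$, where $w$ is the leaf of the key code, and let $\theta(s)=1-\kappa/2+\kappa s/(20N)$. With $\iota$, $B$ and $A$ taken from the active code, define the components of $F_\xi$ by
$$F_t=\theta(s)-e\iota,\qquad F_z=z-A,\qquad F_{z'}=z'-G_N(z'),\qquad F_y=y+eB.\tag{11}$$
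On the first segment, use $e=1$, replace $G_N(z')$ by $0$, and replace $\theta$ by $\theta-\kappa/4$. Thus the threshold in $F_t$ always lies in $[1-3\kappa/4,\,1-\kappa/4]$.

We have $(\iota,B,A)=(1,0,0)$ at $s=0$, and $(\iota,B,A)=(\chi_N,0,G_N)$ at $s=5N$. The definitions on adjacent segments therefore agree at their common endpoint. The mapping $F_\xi$ is bounded by $C$ and has Lipschitz constant at most $C4^N$.

**Lemma 3** *Let $F$ be a convex combination of the mappings $F_\xi$. Let $\pi$ be bounded by $\gamma=5^{-N}$ and have Lipschitz constant at most $\gamma$. Then the VIP on $K$ with mapping $F+\pi$ has at most one solution in each segment. If $F=F_\xi$ and $w$ is the leaf of code $E$, then at every solution the register of code $E$ is within $\gamma$ of $c_w$.*

**Proof.** Write $F=\mathbb E F_\xi$ for a random $\xi$. Fix a segment that contains a solution $x$, and put $\mu=\mathbb E[e\iota]$ at $x$. If $t=0$, then $\mu=1$. If $t>0$, then $(F+\pi)_t\le0$. In either case,
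$$\mu>1-\kappa.\tag{12}$$

Call a pair $(w,u)$ *heavy* if, with probability greater than $1-\kappa$, the key code has leaf $w$ and the leaf of the active code begins with $u$. On the first segment, $w$ is a dummy symbol with $c_w=0$ and $\chi_w\equiv1$. Since $\kappa<1/2$, any two such events intersect. The heavy pairs therefore have the form $(w,u_j^*)$, $j=0,\dots,J$, where the $u_j^*$ are the successive prefixes of one word. Denote the corresponding events by $\mathcal E_0\supseteq\dots\supseteq\mathcal E_J$. They do not depend on $x$.

Let $s\in[5j,5j+5]$. By (12), we have $\mathbb E[e\chi_j]>1-\kappa$. The sets $\{\chi_u>0\}$ for words of equal length are disjoint. It follows that $j\le J$, $\chi_w(z')>0$ and $\chi_{u_j^*}(z)>0$, so that $G_j(z)=c_{u_j^*}$. If $s\ge5j+3$, the same holds with $j+1$ in place of $j$. In particular, $s\le5J+3$.

Consequently $A=\hat A(s,y)$, where $\hat A$ is obtained from the table by replacing each $G_l$ by $c_{u_l^*}$, also inside $A_l$. This point is within $\rho_j/2$ of $c_{u_j^*}$ in the $\ell_\infty$ norm. With $\Pi$ denoting projection onto the cube, (11) gives
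$$z=\Pi\big(\hat A(s,y)-\pi_z(x)\big),\qquad z'=\Pi\big(c_w-\pi_{z'}(x)\big).\tag{13}$$
Hence $\chi_{u_j^*}(z)=\chi_w(z')=1$, and $e\chi_j$ is the indicator of $\mathcal E_j$. It follows that $y$ solves the VIP on $Y$ with mapping
$$y'\mapsto y'+\hat B(s,y')+\pi_y(x),\tag{14}$$
where $\hat B$ is obtained from the table by replacing each $\chi_lH_l$ by $\mathbb E[1_{\mathcal E_l}H_l]$.

The mapping (14) is strongly monotone with modulus $1$. Thus (13) and (14) express $(z,z',y)$ as a function of $(s,\pi(x))$ with Lipschitz constant at most $C$. For $s\in[5J+2,5J+3]$, this function does not depend on $s$.

Suppose now that $j<J$ and $s\in[5j+2,5j+5]$, and write $u_{j+1}^*=u_j^*v$. If $s\le5j+4$, then Lemma 2(a) and (14) give $\|y-y^v\|\le\gamma$. If $s\ge5j+4$, then $\hat A=c_{u_{j+1}^*}$. In both cases, (13) places $z$ within $C\gamma\le\rho_N$ of $c_{u_{j+1}^*}$, so $e\chi_{j+1}$ is the indicator of $\mathcal E_{j+1}$. We conclude that
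$$\mu=\hat\mu(s)\ \text{ if }s\le5J+2,\qquad\mu\le\hat\mu(5J+2)\ \text{ if }s>5J+2.\tag{15}$$
Here $\hat\mu$ is the nonincreasing function obtained from the row $\iota$ by replacing each $\chi_l$ by the probability of $\mathcal E_l$.

Let $\tilde x$ be a second solution in the segment, with corresponding values $\tilde s$ and $\tilde\mu$, and assume $s\le\tilde s$. The Lipschitz dependence above gives $\|\tilde x-x\|\le C(\tilde s-s)+C\gamma\|\tilde x-x\|$, and hence
$$\|\tilde x-x\|\le C(\tilde s-s).$$
It remains to exclude $s<\tilde s$.

If $s\le5J+2$, then $\tilde\mu\le\mu$ by (15). Otherwise both parameters lie in $[5J+2,5J+3]$, so the registers of $x$ and $\tilde x$ differ by at most $C\gamma\|\tilde x-x\|$. Since $\iota$ is nonincreasing in $s$, we obtain in both cases
$$\tilde\mu-\mu\le C4^N\gamma(\tilde s-s).$$
On the other hand, $(F+\pi)_t(\tilde x)\le0\le(F+\pi)_t(x)$. When $s$ increases with $t$, this holds because $t<\tilde t$. When $s$ decreases with $t$, the segment is interior to $[0,\bar t\,]$ and both values are zero. Subtracting gives
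$$\frac{\kappa}{20N}(\tilde s-s)\le\tilde\mu-\mu+\gamma\|\tilde x-x\|\le C(4/5)^N(\tilde s-s),$$
which is impossible for large $N$.

Finally, let $F=F_\xi$. Then $J=N$, and (15) gives $\mu=1$. Thus $(F+\pi)_t<0$, which forces $t=\bar t$. The last assertion now follows from (13) with $s=5N$. $\square$

**Proof of Theorem 4.** Take $N=\lfloor\log_{625}(1/(24\varepsilon))\rfloor$, and let $R\le CDN$ be the diameter of $K$. Our class is the convex hull of the mappings $x\mapsto5^{-N}F_\xi(Rx)$ on $K/R$, with zero coordinates appended if $4\nu+1<n$. It satisfies (A1) for large $N$. A perturbation of size $25^{-N}$ corresponds to one of size at most $5^{-N}$ before scaling. Since $\varepsilon\le25^{-N}$, Lemma 3 gives (a).

Let $p$, with mapping $F$, be the member associated with a single list $\xi$, and suppose that $r_p(x)\le\varepsilon$. By Proposition 1(d), $y(x)$ is within $\sqrt{6\varepsilon}$ of $x$. Moreover, $y(x)$ solves the problem perturbed by the constant $F(x)-F(y(x))+y(x)-x$, whose norm is at most $\sqrt{24\varepsilon}\le25^{-N}$. By Lemma 3, the register of code $E$ at $Rx$ is within $5^{-N}+25^{-N}R\le\rho_N$ of the center of its leaf.

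We return to the unscaled variables. Say that a point *hits* code $i$ if $\chi_w(z^{i\bmod2})>0$, where $w$ is the leaf of code $i$. We have just shown that a correct output hits code $E$. Count the output as one more evaluation. It then suffices to answer any $ENT$ evaluations consistently with a list $\xi$ for which none of them hits code $E$.

Divide the evaluations into consecutive phases $(i,j)$ of length $T$, where $i=1,\dots,E$ and $j=0,\dots,N-1$, in lexicographic order. At the start of phase $(i,j)$, the codes $1,\dots,i-1$ and the entries $H_0,\dots,H_{j-1}$ of code $i$ have been fixed. In particular, the word $u_j$ of code $i$ is known.

During the phase, we play the game of Lemma 2(b). An evaluation at $(t,z^0,z^1,y)$ names the point $y$ and the label $v$ with $\chi_{u_jv}(z^{i\bmod2})>0$. There is at most one such label; if there is none, an arbitrary label is named. We compute (11) according to three rules:

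1. The value $H_j(y)$ for code $i$ is the answer in the game.
2. For code $i$, the values $\chi_l$ with $l>j$ are zero.
3. The point hits no code with index at least $i$.

These rules determine (11). Indeed, if the key of the segment has index at least $i$, then $e=0$ and (11) does not depend on $\xi$. Otherwise the active code has index at most $i$, and all required values are available.

At the end of the phase, Lemma 2(b) offers two choices of $H_j$ with distinct labels that were never named. Either choice validates rules 1 and 2 for this phase. Consider the evaluations made before phase $(i,0)$ at which $\chi_{u_j}(z^{i\bmod2})>0$. By disjointness, for one of the two labels $v$, at most half of them have $\chi_{u_jv}(z^{i\bmod2})>0$. We choose the mapping with this label.

Since $ENT<2^N$ for large $N$, no evaluation made before phase $(i,0)$ hits the completed code $i$. By rule 2, neither does any evaluation made during the phases $(i,j)$. This validates rule 3 for every phase. All answers thus agree with the resulting $F_\xi$, and none of the evaluation points hits code $E$. Finally, $ENT\ge c_0Dn^2\log(1/\varepsilon)$ for an absolute constant $c_0>0$. This proves (b). $\square$

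## 5 Concluding Remarks

We have not given a condition under which stationary points of the gap function are solutions. Instead, we have bounded the number of evaluations needed for global minimization, which was the purpose of seeking such a condition in [10]. Convexity of the class is what makes the number of solutions relevant. The hard instances of [14], for example, have their approximate solutions confined to the end of a single hidden path, but they do not form a convex class.

The results have several limitations. We do not claim that the point in Lemma 1 can be computed in polynomial time. Theorem 4 concerns deterministic methods and the worst class with a given $D$. A particular class may be much easier, as bisection shows when $n=1$. Also, games with shared constraints often violate (A2) at points outside $X$.

It would be valuable to implement Lemma 1 efficiently for structured classes such as that of Theorem 3, and to determine whether randomization can improve on the order $Dn^2\log(1/\varepsilon)$.
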